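# PARAMETERS OF REGULAR VARIATION AND THE BEST THRESHOLD IN HINDSIGHT

Claude

*Autonomous unpublished manuscript*

Rules for choosing the number $r$ of extreme values used to estimate a regularly varying tail are customarily judged against the best nonrandom $r$. We ask what is achieved by the $r$ that is best for the sample in hand, among all values up to a bound that is $o(n)$. In the two-term model of Hall and Welsh (1985), the joint error in shape and scale falls by a factor of exact order $\log n$, and we find its limit law. When the remainder in the model is smaller by a power, a rule based on the data alone attains this optimum. When the model can be differentiated, the error in shape alone falls to the cube of its usual order. In that case the best common $r$ for the shapes of two independent samples gives a rate of convergence with a random exponent, whose reciprocal is asymptotically uniform.

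*Key words and phrases.* Adaptive estimator, Hill estimator, local time, oracle, scale parameter, shape parameter.

**1. Introduction.** We determine how much can be gained by letting the number of extreme values in Hill's estimators depend on the sample in an arbitrary way. Place the tail at the origin, and let $X_{n1}\le\cdots\le X_{nn}$ be the order statistics of a sample from a distribution on $(0,\infty)$ with

$$F(x)=Cx^\alpha[1+Dx^\beta+o(x^\beta)]\qquad(x\downarrow0),\tag{1.1}$$

where $\alpha,\beta,C>0$ and $D\ne0$. The estimators of Hill (1975) and Hall (1982) are

$$\hat\alpha_r=\Big\{r^{-1}\sum_{i=1}^r\log(X_{n,r+1}/X_{ni})\Big\}^{-1},\qquad \hat C_r=(r/n)X_{n,r+1}^{-\hat\alpha_r}.\tag{1.2}$$

Write

$$\rho=\beta/\alpha,\qquad m=n^{2\rho/(2\rho+1)},\qquad \ell=\log(n/m)=(2\rho+1)^{-1}\log n .$$

The asymptotically best nonrandom choice, $r_0$, is a constant multiple of $m$, and gives errors of orders $m^{-1/2}$ and $m^{-1/2}\log n$ (Hall, 1982). These are the minimax rates (Hall and Welsh, 1984). Hall and Welsh (1985) constructed $\hat r$ with $\hat r/r_0\to1$ in probability, and showed that any such $\hat r$ gives the same limit laws as $r_0$. Drees and Kaufmann (1998) and Danielsson et al. (2001) reached the same target by other routes. Grama and Spokoiny (2008), Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025) work under different and often weaker conditions, but their benchmarks too are nonrandom. Belzile and Davison (2026) review the subject.

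An adaptive $r$ is random, however, so its performance is not limited by that of $r_0$. It is limited by the smallest error that any $r$ produces in the observed sample. This benchmark is familiar in density estimation, where it can sometimes be matched (Stone, 1984; Hall and Marron, 1987) and sometimes cannot (Devroye and Lugosi, 2000). We have not found it studied for (1.2). The closest work is that of Drees, de Haan and Resnick (2000), who measure the time the plot of the shape estimate spends within order $m^{-1/2}$ of the truth. We need finer resolutions, and both parameters.

Since (1.1) says nothing about the body of the distribution, minima are taken over $1\le r\le k$, where

$$k=k(n),\qquad k/n\to0,\qquad k/m\to\infty .$$

The choice $k=[n/\log n]$ serves for every $F$. Values of $r$ for which ties make $\hat\alpha_r$ infinite are ignored.

Section 2 shows, under (1.1) alone, that hindsight improves the pair $(\hat\alpha_r,\hat C_r)$ by a factor of order $\log n$ and no more. Section 3 adds a condition on the density. The best error in $\alpha$ alone is then of order $m^{-3/2}$. For the shapes of two independent samples with a common $r$, it is $m^{-1/\Upsilon}$ with $\Upsilon$ asymptotically uniform on $[1,2]$. Section 4 shows that, given a remainder $O(x^{\beta'})$ with $\beta'>\beta$, a data-based rule attains the optimum of Section 2. That rule improves on every rule with $\hat r/r_0\to1$ by a factor of order $\log n$ in both parameters, and no choice of $r\le k$ has asymptotically smaller joint error. Section 5 gives an example.

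An informal argument explains why these answers differ. Put

$$a_r=\hat\alpha_r/\alpha-1,\quad c_r=\hat C_r/C-1,\quad \kappa_r=\log\{r/(nCX_{n,r+1}^\alpha)\},\quad \ell_r=-\alpha\log X_{n,r+1}.$$

Then, exactly,

$$\log(1+c_r)=\kappa_r+\ell_ra_r .\tag{1.3}$$

For typical $r$ of order $m$ the last term dominates, which is why Hall and Welsh (1985) found a single limit process $G$ for both estimators. Since $G$ has zeros, it may seem that both errors can be removed at once. But at a zero of $G$ the term $\kappa_r$ remains, and it has its own limit process $K$.

At each fixed time $G$ and $K$ are independent. Were they independent as processes, the pair would behave like planar Brownian motion, whose close returns to the origin produce the random exponent of Section 3. In fact one noise drives both: $J=K-G$ is differentiable, with $hJ'(h)=G(h)$. To be right about the shape, we need only a point where $J$ is flat. To be right about both parameters, we need a point where $J$ is tangent to the axis, and there is none. The same mechanism keeps Brownian motion and its integral from returning together to zero (McKean, 1963).

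Below, $A$ denotes a positive constant which may change from line to line.

**2. Shape and scale together.** Let $B$ be standard Brownian motion, put $\mu=DC^{-\rho}$ and $b=\mu\rho/(1+\rho)$, and define, for $h>0$,

$$K(h)=B(h)/h+\mu h^\rho,\qquad G(h)=K(h)-h^{-1}\int_0^hK(s)\,ds .$$

Then $G(h)=W(h)/h+bh^\rho$, where $W(h)=B(h)-\int_0^hB(s)s^{-1}ds$. A covariance calculation shows that $W$ is a standard Brownian motion, so $G$ is the process of Hall and Welsh (1985, Theorem 3.1). Let

$$Z=\inf\{|K(h)|:h>0,\ G(h)=0\}.$$

Fix any norm on $\mathbb R^2$, and set

$$L_r=m^{1/2}\|(\ell a_r,\,c_r)\|,\qquad \nu=\min_y\|(y,\,y+1)\|>0 .$$

The weight $\ell$ makes the two coordinates comparable at $r_0$.

THEOREM 2.1. *Under* (1.1), $\min_{r\le k}L_r\to\nu Z$ *in distribution. Moreover* $0<Z<\infty$ *almost surely, and*

$$A^{-1}\eta^{2/3}\le P(Z\le\eta)\le A\eta^{2/3},\qquad 0<\eta\le1 .\tag{2.1}$$

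By contrast, if $\hat r/m\to\lambda\in(0,\infty)$ in probability, then (1.3) and Lemma 2.2(i) below give $L_{\hat r}/\ell\to\|(1,1)\|\,|G(\lambda)|$ in distribution. The gain from hindsight is therefore of exact order $\log n$. In particular no $\hat r\le k$, even one which uses the true parameters, gives both $a_{\hat r}=o_p(m^{-1/2}/\log n)$ and $c_{\hat r}=o_p(m^{-1/2})$.

PROOF. We begin with the limit processes. Put

$$V(h)=hK(h)=B(h)+\mu h^{1+\rho},\qquad I(h)=\int_0^hV(s)s^{-1}ds ,$$

so that $hG=V-I$. The vector $(V(h),I(h))$ is normal, with variances $h$ and $2h$ and covariance $h$.

LEMMA 2.1. *There is a constant $A$, depending only on $\rho$, such that for all real $\mu$ and $0<\epsilon\le1$,*

$$P\{|G(h)|\le\epsilon\text{ and }|K(h)|\le\epsilon\text{ for some }h\in[1,2]\}\le A\epsilon^{2/3}/(1+|\mu|).$$

PROOF. Let $\tau$ be the first such $h$, and put $\delta=\epsilon^{2/3}(1+|\mu|)^{-2}$. On $\{\tau\le2\}$ we have $|V(\tau)|\le2\epsilon$ and $|I(\tau)|\le4\epsilon$. By the strong Markov property, with conditional probability $p=P(\sup_{s\le1}|B(s)|\le1)$ the path of $B$ moves by at most $\delta^{1/2}$ during $[\tau,\tau+\delta]$. The drift of $V$ moves by at most $A|\mu|\delta\le A\epsilon^{1/3}$. In that event, $(V,I)$ spends the whole interval in a rectangle $[-A\epsilon^{1/3},A\epsilon^{1/3}]\times[-A\epsilon,A\epsilon]$.

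For $1\le h\le3$ we have $|EV(h)|\ge|\mu|$, so the density of $(V(h),I(h))$ on this rectangle is at most $A\exp(-\mu^2/A)$. Computing the expected time spent there during $[1,3]$ gives

$$p\,\delta\,P(\tau\le2)\le A\epsilon^{4/3}\exp(-\mu^2/A),$$

and the lemma follows. ∎

The process $t^{1/2}(G,K)(t\,\cdot)$ has the law of $(G,K)$ with $\mu$ replaced by $\mu t^{\rho+1/2}$. Hence, if $\eta t^{1/2}\le1$,

$$P\{\max(|G|,|K|)\le\eta\text{ somewhere on }[t,2t]\}\le\frac{A\eta^{2/3}t^{1/3}}{1+|\mu|t^{\rho+1/2}} .\tag{2.2}$$

When $\mu=0$ the restriction on $\eta$ is unnecessary, since we may take $A\ge1$.

Summing (2.2) over $t=2^j\le\eta^{-2}$, $j\in\mathbb Z$, bounds the contribution of $h\le\eta^{-2}$ by $A\eta^{2/3}$. For small $\eta$ and $h\ge\eta^{-2}$, the inequality $|K(h)|\le\eta$ forces $|B(h)|/h\ge1$. By time inversion and Kolmogorov's inequality, this happens for some such $h$ with probability at most $\eta^2$. This proves the upper bound in (2.1), and so $Z>0$. Also $Z<\infty$, because $G$ changes sign near $0$ by the law of the iterated logarithm.

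For the lower bound take $\delta$ small, let $t_j=1+j\delta$ for $0\le j\le1/\delta$, and put

$$E_j=\{|V(t_j)|\le\delta^{1/2},\ |I(t_j)|\le\delta^{3/2}\}.$$

Then $P(E_j)$ lies between two constant multiples of $\delta^2$. For $1\le s<t\le2$, the conditional covariance matrix of $(V(t),I(t))$ given the past at $s$ is that of

$$\Big(\int_s^tdB(u),\ \int_s^t\log(t/u)\,dB(u)\Big).$$

Its determinant is $(t-s)^2\operatorname{var}(\log U)\ge(t-s)^4/48$, where $U$ is uniform on $[s,t]$. Therefore $P(E_j\mid E_i)\le A(j-i)^{-2}$ for $i<j$. The second moment inequality now gives $P(\bigcup E_j)\ge\delta/A$.

Let $\tau$ be the first $t_j$ for which $E_j$ occurs. With a fixed positive conditional probability, $\delta^{-1/2}\{B(\tau+s)-B(\tau)\}$, $0\le s\le\delta$, stays in $[-4,4]$ and takes both values $\pm3$. The drift moves by less than $\delta^{1/2}$. On $[\tau,\tau+\delta]$ we then have $|V|\le6\delta^{1/2}$ and $|I|\le7\delta^{3/2}$, while $V$ takes both values $\pm\delta^{1/2}$. So $V-I$ has a zero, and there $|K|\le7\delta^{3/2}$. Thus $P(Z\le7\delta^{3/2})\ge\delta/A$, which completes the proof of (2.1).

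We turn to the sample. Put $g_r=1-\alpha/\hat\alpha_r=a_r/(1+a_r)$. Part (i) of the next lemma is an approximation of a familiar kind (compare Mason and Turova, 1994). Part (iii) is where Lemma 2.1 is needed.

LEMMA 2.2. *Assume* (1.1).

(i) *On a suitable probability space there are processes $(G_n,K_n)$, each distributed as $(G,K)$, such that for every $0<\delta<1$,*

$$\max_{\delta m\le r\le m/\delta}\{|m^{1/2}g_r-G_n(r/m)|+|m^{1/2}\kappa_r-K_n(r/m)|\}=o_p(1).$$

(ii) *For each $x>0$,*

$$\lim_{\delta\to0}\limsup_nP\{|g_r|\le xm^{-1/2}\text{ for some }m/\delta<r\le k\}=0 .$$

(iii) *For each $x>0$,*

$$\lim_{\delta\to0}\limsup_nP\{\max(|g_r|,|\kappa_r|)\le xm^{-1/2}\text{ for some }r<\delta m\}=0 .$$

PROOF. Take $X_{ni}=F^{-1}(U_i)$ with $U_i=\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of independent standard exponentials. By (1.1),

$$\alpha\log F^{-1}(u)=\log(u/C)-e(u),\qquad e(u)\sim\mu u^\rho\quad(u\downarrow0).$$

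Define $\kappa_r^0=\log(r/\Gamma_{r+1})$ and $g_r^0=1-r^{-1}\sum_{i\le r}\log(\Gamma_{r+1}/\Gamma_i)$. Then

$$\kappa_r=\kappa_r^0+\log(\Gamma_{n+1}/n)+e(U_{r+1}),\qquad g_r=g_r^0+e(U_{r+1})-r^{-1}\sum_{i\le r}e(U_i).\tag{2.3}$$

Here $\log(\Gamma_{n+1}/n)=o_p(m^{-1/2})$. By the strong law, the terms in $e$ contribute $\mu(r/n)^\rho\{1+o_p(1)\}$ to $\kappa_r$ and $b(r/n)^\rho\{1+o_p(1)\}$ to $g_r$, uniformly in $\delta m\le r\le k$. Note that $(m/n)^\rho=m^{-1/2}$. For $r<\delta m$ they contribute at most $4|\mu|\delta^\rho m^{-1/2}$, with probability tending to one.

Komlós, Major and Tusnády (1976) showed that partial sums of independent, identically distributed, standardized variables with a moment generating function near zero can be coupled to a Brownian motion with almost sure error $O(\log r)$. We may thus assume $\Gamma_i=i-B(i)+O(\log i)$, whence $\log(\Gamma_i/i)=-B(i)/i+O(i^{-1}\log i)$. By Stirling's formula,

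$$g_r^0=\kappa_r^0+r^{-1}\sum_{i\le r}\log(\Gamma_i/i)+O(r^{-1}\log r).$$

Also $\sum_{i\le r}B(i)/i-\int_0^rB(s)s^{-1}ds=O(\log^2r)$. Hence, almost surely as $r\to\infty$,

$$\kappa_r^0=B(r)/r+o(r^{-3/4}),\qquad g_r^0=W(r)/r+o(r^{-3/4}).\tag{2.4}$$

Time inversion then gives

$$\sup_{r\ge s}(|\kappa_r^0|+|g_r^0|)=O_p(s^{-1/2})\qquad(s\to\infty).\tag{2.5}$$

Part (i) follows from (2.3) and (2.4), on building $(G_n,K_n)$ from $m^{-1/2}B(m\,\cdot)$. In (ii) the contribution of $e$ is at least $\frac12|b|\delta^{-\rho}m^{-1/2}$ in modulus, with probability tending to one, so (2.5) gives the result.

For small $\delta$, and apart from an event of vanishing probability, the event in (iii) requires

$$\max(|g_r^0|,|\kappa_r^0|)\le(x+1)m^{-1/2}\quad\text{for some }r<\delta m .$$

Fix $R$. The values $r\le R$ contribute $o(1)$, because $\kappa_r^0\ne0$ almost surely. Outside an event whose probability tends to zero as $R\to\infty$, the remainders in (2.4) are at most $r^{-3/4}$ for all $r>R$. Apply (2.2) with $\mu=0$ and $\eta=(x+1)m^{-1/2}+t^{-3/4}$, and sum over dyadic $t$ between $R/2$ and $\delta m$. The total is at most $A\{(x+1)^{2/3}\delta^{1/3}+R^{-1/6}\}$. Let $n\to\infty$, then $R\to\infty$ and $\delta\to0$. ∎

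We can now finish the proof of the theorem. Fix $x>0$. With probability tending to one, $\max_{r\le k}|\ell_r|\le2\log n$. By (1.3), every $r$ with $L_r\le x$ then has

$$|g_r|\le Axm^{-1/2}/\ell,\qquad|\kappa_r|\le Axm^{-1/2}.$$

Parts (ii) and (iii) of Lemma 2.2 confine all such $r$ to $[\delta m,m/\delta]$, except with limiting probability that tends to zero with $\delta$. In this range $\ell_r=\ell+O_p(1)$ uniformly. So whenever $\ell a_r=O_p(m^{-1/2})$ there,

$$L_r=m^{1/2}\|(\ell a_r,\ \ell a_r+\kappa_r)\|+o_p(1),\tag{2.6}$$

and the first term on the right is at least $\nu m^{1/2}|\kappa_r|$. By part (i), for every $\epsilon>0$,

$$\limsup_nP\Big(\min_{\delta m\le r\le m/\delta}L_r\le x\Big)\le P\{|G(h)|\le\epsilon,\ \nu|K(h)|\le x+\epsilon\text{ for some }h\in[\delta,1/\delta]\}.$$

Let $\epsilon\to0$, using compactness, and then $\delta\to0$. We obtain $\limsup P(\min_{r\le k}L_r\le x)\le P(\nu Z\le x)$.

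For the converse, let $\mathcal A_\epsilon$ be the event that there exist $h_1<h_2$ in $[\epsilon,1/\epsilon]$ with

$$G(h_1)<-\epsilon,\qquad G(h_2)>\epsilon,\qquad \nu|K|<x-\epsilon\ \text{ on }[h_1,h_2].$$

On bounded intervals the law of $hG(h)=W(h)+bh^{1+\rho}$ is equivalent to Wiener measure. Hence, almost surely, no zero of $G$ is isolated and none is a local extremum. Every neighbourhood of a zero therefore contains points $h_1<h_2$ with $G(h_1)<0<G(h_2)$. It follows that $\lim_{\epsilon\to0}P(\mathcal A_\epsilon)\ge P(\nu Z<x)$.

Suppose $\mathcal A_\epsilon$ occurs for $(G_n,K_n)$. Let $y_0$ attain the minimum defining $\nu$, and put $\xi_r=m^{1/2}(\ell a_r-y_0\kappa_r)$. Since $\ell\to\infty$, part (i) shows that $\xi_r$ is negative at $[mh_1]$ and positive at $[mh_2]$, apart from an event of vanishing probability.

The upward steps of $\xi_r$ in this range are uniformly $o_p(1)$. Indeed the steps of $m^{1/2}\kappa_r$ are $o_p(1)$ by part (i). Furthermore

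$$r/\hat\alpha_r=\sum_{i\le r}i\log(X_{n,i+1}/X_{ni})$$

is nondecreasing in $r$, so that $a_{r+1}-a_r\le(1+a_r)/r=O_p(m^{-1})$.

At the first $r>[mh_1]$ with $\xi_r\ge0$ we therefore have $\xi_r=o_p(1)$. By (2.6), at this $r$,

$$L_r=\nu|K_n(r/m)|+o_p(1)\le x-\epsilon+o_p(1).$$

Hence $\liminf P(\min_{r\le k}L_r\le x)\ge P(\nu Z<x)$, and Theorem 2.1 is proved. ∎

**3. Shape parameters alone.** We now examine errors small enough to depend on individual spacings. In addition to (1.1), assume its differentiated form: $F$ is absolutely continuous near zero, with a density $f$ satisfying

$$xf(x)/F(x)=\alpha+\beta Dx^\beta+o(x^\beta)\qquad(x\downarrow0).\tag{3.1}$$

Let $\mathcal L$ be the local time at zero of $hG(h)$, normalized as an occupation density, and put

$$\Lambda_M=\int_0^Mh\,d\mathcal L(h),\qquad\Lambda=\Lambda_\infty .$$

Equivalence to Wiener measure on $[0,1]$ shows that $\Lambda>0$ almost surely. The case $j=1$ of (3.3) below shows that $E\Lambda<\infty$.

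THEOREM 3.1. *Assume* (1.1) *and* (3.1), *and let $\alpha_n=\alpha+o(m^{-1/2})$ be nonrandom. Then for each $x>0$,*

$$P\Big(m^{3/2}\min_{r\le k}|\hat\alpha_r-\alpha_n|>\alpha x\Big)\to E\exp(-2x\Lambda).$$

With $\alpha_n=\alpha$, the best error is of exact order $m^{-3/2}$. Roughly, the plot of $\hat\alpha_r$ moves in steps of order $m^{-1}$, and has of order $m^{1/2}$ opportunities to land near $\alpha$.

THEOREM 3.2. *Take independent samples of size $n$ from two distributions, each satisfying* (1.1) *and* (3.1), *with shapes $\alpha_1,\alpha_2$ and estimators $\hat\alpha_{1r},\hat\alpha_{2r}$. Define $m$ from the smaller of the two values of $\rho$, and let*

$$\Delta=\min_{r\le k}\ \max_{j=1,2}|\hat\alpha_{jr}/\alpha_j-1| .$$

*Then $\log m/\log(1/\Delta)$ converges in distribution to the uniform law on $[1,2]$.*

So the merely logarithmic gain in Theorem 2.1 is not just a consequence of having two parameters to estimate.

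Both proofs use a total variation form of the exponential regression model of Beirlant et al. (1999) and Feuerverger and Hall (1999). Related local approximations are given by Drees (2001), and the conditioning in our proof is that of Boucheron and Thomas (2015). Put $Y_i=\alpha i\log(X_{n,i+1}/X_{ni})$, so that

$$H_r\equiv\sum_{i\le r}(1-Y_i)=rg_r .$$

LEMMA 3.1. *Assume* (1.1) *and* (3.1), *fix $M>0$ and let $s=[Mm]$. The law of $(Y_1,\dots,Y_s)$ is within total variation distance $o(1)$ of that of independent exponential variables with rates $\lambda_i=1+\rho\mu(i/n)^\rho$.*

PROOF. Let $q(x)=xf(x)/\{\alpha F(x)\}$ and $\mathcal E=\{U_{s+1}\le2s/n\}$, so that $P(\mathcal E)\to1$. On $\mathcal E$, given $X_{n,i+1}=x$ and the larger order statistics, $Y_i$ has survival function $\{F(xe^{-y/(\alpha i)})/F(x)\}^i$. Its hazard rate, evaluated at $Y_i$, is $q(X_{ni})$.

If $Y$ has positive hazard rate $z(\cdot)$, then $E\int_0^Yz=1$ and $EY=E\{1/z(Y)\}$. Its Kullback–Leibler divergence from the exponential law of rate $\lambda$ is therefore $E\varphi\{\lambda/z(Y)\}$, where $\varphi(v)=v-1-\log v$. Apply the chain rule in the order $i=s,\dots,1$. The divergence conditional on $X_{n,s+1}$, integrated over $\mathcal E$, is at most

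$$A\sum_{i\le s}E[\{q(X_{ni})-\lambda_i\}^2;\mathcal E].$$

On $\mathcal E$ we have $q(X_{ni})=1+\rho\mu U_i^\rho+o\{(s/n)^\rho\}$ uniformly in $i$. Also $\max_{i\le s}|U_i-i/n|=o_p(s/n)$. By bounded convergence the sum is $o\{s(s/n)^{2\rho}\}=o(1)$, and Pinsker's inequality completes the proof. ∎

PROOF OF THEOREM 3.1. Fix $M$, and let $N$ be the number of $r\le s=[Mm]$ with $|\hat\alpha_r-\alpha_n|\le\alpha xm^{-3/2}$. To find $\lim P(N=0)$ we may use the independent model of Lemma 3.1. The $r$th inequality says that $H_r$ lies in a nonrandom interval $\mathcal I_r$. Uniformly in $r\le s$, this interval has length $2xrm^{-3/2}\{1+o(1)\}$ and its points are $o(m^{1/2})$.

For large $n$ all rates lie in $[\frac12,2]$, so the characteristic function of $H_{r'}-H_r$ is bounded by $(1+t^2/4)^{-(r'-r)/2}$. Hence the density of $H_{r'}-H_r$ is at most $A(r'-r)^{-1/2}$; for $r'-r=1$ this is immediate.

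If $r/m\to h$ and $r'/m\to h'>h$, then $m^{-1/2}(H_{r'}-H_r)$ is asymptotically normal with mean $b(h'^{1+\rho}-h^{1+\rho})$ and variance $h'-h$. The same bound on characteristic functions, with dominated convergence, shows that the densities converge uniformly. Let $\psi(h,h')$ be the value at zero of the limiting density.

With $r_0'=0$ and $h_0=0$, we deduce that

$$E\binom Nj=\sum_{r_1'<\dots<r_j'\le s}P(H_{r_i'}\in\mathcal I_{r_i'},\ 1\le i\le j)\ \to\ \sigma_j\equiv(2x)^j\int\prod_{i=1}^jh_i\,\psi(h_{i-1},h_i)\,dh ,\tag{3.2}$$

the integral being over $0<h_1<\dots<h_j<M$. The passage to the limit is dominated by $\prod A(h_i-h_{i-1})^{-1/2}$. This also gives $\sigma_j\le A^j/\Gamma(1+j/2)$.

The same calculation applies to the moments of

$$(2\epsilon)^{-1}\int_0^Mh\,1\{|hG(h)|\le\epsilon\}\,dh .$$

These variables converge almost surely to $\Lambda_M$ as $\epsilon\to0$, and have bounded moments of each order. We obtain the moment formula of Darling and Kac (1957) in the form

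$$\sigma_j=E(2x\Lambda_M)^j/j!.\tag{3.3}$$

Since $\sum\sigma_j<\infty$, Bonferroni's inequalities give

$$P(N=0)\to\sum_{j\ge0}(-1)^j\sigma_j=E\exp(-2x\Lambda_M).$$

Let $M\to\infty$, using Lemma 2.2(ii) to dispose of $r>Mm$. ∎

PROOF OF THEOREM 3.2. Fix $\frac12<\theta<1$, and let $T$ be the set of $r$ for which both relative errors are at most $m^{-\theta}$. It suffices to prove that

$$P(T\cap[1,k]=\emptyset)\to2-1/\theta .$$

By Lemma 2.2(ii), applied to the sample with the smaller $\rho$, we may replace $k$ by $Mm$ with $M$ fixed. By Lemma 3.1 we may then work under the law $Q$ of independent exponential spacings. Let $Q_0$ be the corresponding law with all rates equal to one. We shall prove that

$$Q_0(T\cap[1,s]=\emptyset)\to2-1/\theta\quad\text{whenever }\log s/\log m\to1 .\tag{3.4}$$

To see that this is enough, note that the chi-squared divergence of $Q$ from $Q_0$ is

$$\prod\{1+(\lambda_i-1)^2/(2\lambda_i-1)\}-1,$$

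the product extending over both samples. It is bounded for $i\le Mm$, and tends to zero for $i\le m/\log m$. Consider the event that the first element of $T$ lies in $(m/\log m,Mm]$. By (3.4) its $Q_0$-probability tends to zero, and hence so does its $Q$-probability. For events determined by $i\le m/\log m$, the two probabilities differ by $o(1)$.

Under $Q_0$, $\mathbf H_r=(H_{1r},H_{2r})$ is a random walk with independent standardized coordinates. For large $n$,

$$|\mathbf H_r|\le\tfrac12rm^{-\theta}\ \Longrightarrow\ r\in T\ \Longrightarrow\ |\mathbf H_r|\le2rm^{-\theta}.$$

Let $\epsilon=(1-\theta)/p$ with $p$ a large integer, and put $v_j=\theta+j\epsilon$. The density of $\mathbf H_r$ is at most $A/r$. So the expected number of elements of $T$ below $m^{\theta-\epsilon}$ is $O(m^{-2\epsilon})$. By the coupling used in Lemma 2.2, there is a planar Brownian motion $\mathbf B$ with

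$$\sup_{t\le s}|\mathbf H_{[t]}-\mathbf B(t)|=O_p(\log m).$$

We use the classical annulus calculation for $\mathbf B$; see Spitzer (1958). Let $\tau_j$ be the first time that $|\mathbf B|=m^{v_j/2}$. By scaling, $\log\tau_j/\log m\to v_j$ in probability. For $w<v_j/2$, let $E_j(w)$ be the event that $|\mathbf B|\le m^w$ at some time in $[\tau_j,\tau_{j+1}]$. By the strong Markov property and rotational invariance, such events are independent for different $j$. Since $\log|z|$ is harmonic,

$$P\{E_j(w)\}=\epsilon/(v_{j+1}-2w).$$

Outside an event of vanishing probability, two implications hold.

- An element $r$ of $T\cap[m^{\theta-\epsilon},s]$ lies in $[\tau_j,\tau_{j+1}]$ for some $-2\le j\le p$. Then $r\le m^{v_j+2\epsilon}$, and so $E_j(v_j-\theta+3\epsilon)$ occurs.
- If $E_j(v_j-\theta-2\epsilon)$ occurs for some $3\le j\le p-2$, it does so at a time $t$ with $m^{v_j-\epsilon}\le[t]\le s$. Then $[t]\in T$.

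In both cases the radius is a positive power of $m$, which absorbs the coupling error. The probability in (3.4) is therefore asymptotically between two products of the form

$$\prod_j\Big\{1-\frac{\epsilon}{2\theta-v_j+O(\epsilon)}\Big\}.$$

As $p\to\infty$ both converge to $\exp\{-\int_\theta^1(2\theta-v)^{-1}dv\}=2-1/\theta$. ∎

**4. Choosing the threshold from the data.** We now attain the bound of Theorem 2.1 without knowing any parameter. Assume that

$$F(x)=Cx^\alpha[1+Dx^\beta+O(x^{\beta'})]\quad\text{for some unknown }\beta'>\beta .\tag{4.1}$$

No density is required. We form bias-reduced pilot estimates and select the member of (1.2) nearest to them. The pilots are generalized jackknife estimates of a standard type (see Gomes, Martins and Neves, 2000). The estimate of $\rho$ is modelled on those of Hall and Welsh (1985) and Drees and Kaufmann (1998).

Let $\gamma_r=1/\hat\alpha_r$ and $s=[n\exp\{-(\log n)^{1/2}\}]$. Define

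$$\hat\rho=\Big|\log_2\Big|\frac{\gamma_{4s}-\gamma_{2s}}{\gamma_{2s}-\gamma_s}\Big|\Big|,\qquad \hat m=n^{2\hat\rho/(2\hat\rho+1)},\qquad\hat\ell=\log(n/\hat m).$$

With $t=\min\{[\hat m(\log n)^3],s\}$ and $w=2^{\hat\rho}$, put

$$\frac1{\tilde\alpha}=\frac{w\gamma_t-\gamma_{2t}}{w-1},\qquad \log\tilde C=\frac{w\chi_t-\chi_{2t}}{w-1},\qquad\text{where }\chi_r=\log(r/n)-\tilde\alpha\log X_{n,r+1}.$$

Let $\hat r$ minimize

$$\|(\hat\ell(\hat\alpha_r/\tilde\alpha-1),\ \hat C_r/\tilde C-1)\|$$

over $r\le k$. Take $\hat r=1$ if any of these quantities is undefined.

THEOREM 4.1. *Under* (4.1), $L_{\hat r}/\min_{r\le k}L_r\to1$ *in probability. In particular*

$$\hat\alpha_{\hat r}-\alpha=O_p(m^{-1/2}/\log n),\qquad\hat C_{\hat r}-C=O_p(m^{-1/2}).$$

There is no conflict with the minimax bounds of Hall and Welsh (1984), which concern a wider class of distributions. The pilots are themselves more accurate than the selected pair. The point of Theorems 2.1 and 4.1 is that they identify exactly how much of that accuracy a choice of threshold can recover.

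PROOF. Under (4.1), $e(u)=\mu u^\rho+O(u^{\rho+\zeta})$ for some $\zeta>0$. Put $\omega=(s/n)^\zeta+m^{-1/3}$, which is smaller than every negative power of $\log n$. Since $\Gamma_i/i=1+O(i^{-1/3})$ almost surely, (2.3) gives, uniformly in $m\le r\le4s$,

$$g_r=g_r^0+b(r/n)^\rho\{1+O_p(\omega)\},\qquad\kappa_r=\kappa_r^0+O_p(n^{-1/2})+\mu(r/n)^\rho\{1+O_p(\omega)\}.\tag{4.2}$$

Now $\alpha\gamma_r=1-g_r$ and $s^{-1/2}(s/n)^{-\rho}=O(\omega)$. So (2.5) and (4.2) yield $\hat\rho-\rho=O_p(\omega)$. Consequently $\hat m/m$, $\hat\ell/\ell$ and $t/\{m(\log n)^3\}$ all tend to one in probability.

In the combination $wg_t-g_{2t}$ the leading bias terms cancel, up to $O_p\{\omega(t/n)^\rho\}$. The same is true of $w\kappa_t-\kappa_{2t}$. Using (2.5) for the remaining terms, we find that both combinations are $O_p\{m^{-1/2}(\log n)^{-3/2}\}$. Since

$$1-\alpha/\tilde\alpha=(wg_t-g_{2t})/(w-1),\qquad\chi_r-\log C=\kappa_r+\ell_r(\tilde\alpha/\alpha-1),$$

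it follows that

$$\ell\,|\tilde\alpha/\alpha-1|+|\tilde C/C-1|=o_p(m^{-1/2}).$$

Therefore $m^{1/2}$ times the criterion minimized by $\hat r$ equals $L_r\{1+o_p(1)\}+o_p(1)$, uniformly in $r$. By Theorem 2.1, $\min_{r\le k}L_r$ is bounded away from zero and infinity in probability, and the result follows. ∎

For the shape alone, a threshold can recover much more.

THEOREM 4.2. *Assume* (1.1) *and* (3.1). *Let $\alpha^*$ be any estimator with $\alpha^*-\alpha=O_p(\delta_n)$, where $m^{1/2}\delta_n\to0$ and $m^{3/2}\delta_n\to\infty$. If $r^*$ minimizes $|\hat\alpha_r-\alpha^*|$ over $r\le k$, then $\hat\alpha_{r^*}-\alpha^*=o_p(\delta_n)$.*

*In particular, when $\rho>\frac14$, every $n^{1/2}$-consistent estimator of $\alpha$ is asymptotically equivalent to a Hill estimator with a data-based threshold. When $\rho<\frac14$, no choice of $r\le k$ is $n^{1/2}$-consistent.*

PROOF. Fix $R,\epsilon>0$. By Theorem 3.1, each of the finitely many points $\alpha+j\epsilon\delta_n$, $|j|\le R/\epsilon$, is within $O_p(m^{-3/2})=o_p(\delta_n)$ of some $\hat\alpha_r$. On the event $|\alpha^*-\alpha|\le R\delta_n$ we thus have

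$$|\hat\alpha_{r^*}-\alpha^*|\le\epsilon\delta_n+o_p(\delta_n).$$

Let $\epsilon\to0$ and $R\to\infty$. The last two assertions follow because $m^{3/2}=n^{3\rho/(2\rho+1)}$, and because the limit law in Theorem 3.1 has no atom at zero. ∎

**5. An example.** Consider $F(x)=1-\exp(-Cx^\alpha)$, the distribution simulated by Hall and Welsh (1985). It satisfies (3.1) and (4.1), with $\rho=1$ and $m=n^{2/3}$. Table 5.1 collects the consequences of our theorems. They are asymptotic statements, and we make no claim about the size of the logarithmic gain in moderate samples.

TABLE 5.1. *Orders of error for the Weibull distribution.*

| Choice of $r$ | $\hat\alpha_r-\alpha$ | $\hat C_r-C$ |
|---|---|---|
| Any $\hat r$ with $\hat r/r_0\to1$ | $n^{-1/3}$ | $n^{-1/3}\log n$ |
| Best for the pair in hindsight, or the rule of Theorem 4.1 | $O_p(n^{-1/3}/\log n)$ | $O_p(n^{-1/3})$ |
| Rule of Theorem 4.2, with $\alpha^*$ the maximum likelihood estimator | $n^{-1/2}$ | not $o_p(n^{-1/3})$ |
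| Best for $\alpha$ in hindsight | $n^{-1}$ | not $o_p(n^{-1/3})$ |

The last two entries in the final column follow from Theorem 2.1. For two independent Weibull samples, take $\theta=\frac34$ in the proof of Theorem 3.2. The probability that some common threshold estimates both shapes with relative error at most $n^{-1/2}$ then tends to $\frac13$.
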